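# Minimax Constant Regret for Identifying the Follower's Behaviour in Leadership Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A leader repeatedly defends $M$ targets against a follower whose behaviour is one of $K$ known profiles. Bisi et al. (2017) proved that their Follow the Belief algorithm has regret bounded in the horizon when the profiles are distinguishable. For profiles at Hellinger distance $\varepsilon$, their guarantee scales at best as $K/\varepsilon^2$. We determine the smallest achievable constant, up to universal factors, for all $K$, all $M$ and all $\varepsilon\le10^{-5}$. It is $1/\varepsilon$ with two targets and $\sqrt{\ln\min\{K,1/\varepsilon\}}/\varepsilon$ with three. With more targets it is $K^{1/2-1/(M-1)}/\varepsilon$ until it saturates, and we also determine the saturated rate. Follow the Belief can instead lose $\Omega(1/\varepsilon^2)$ with only two profiles. Our main algorithm has no parameters, retains the earlier instance-wise guarantee up to a universal factor, and has sublinear regret even without distinguishability.

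## 1 INTRODUCTION

In a leadership game, the best commitment depends on how the follower reacts to it. Bisi et al. (2017) studied a leader who holds a list of candidate behaviours and must learn through play which one she faces. Their algorithm, *Follow the Belief* (FB), best responds to the most likely candidate. Their main theorem bounds its regret by a constant independent of the horizon.

The size of this constant is then the whole cost of learning. Separating two profiles at distance $\varepsilon$ can take $1/\varepsilon^2$ rounds, and FB may pay a constant loss in each of them. This is avoidable, because a poor commitment can be recognised from its losses long before the follower is identified. We ask how much can be saved.

**Original contributions** Put $d=M-1$ and $K_0=\varepsilon^{-2d/(d+2)}$. We prove that the minimax regret over $\varepsilon$-separated sets of at most $K$ profiles is, up to universal factors,

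$$
\Psi(K,M,\varepsilon)=
\begin{cases}
1/\varepsilon & M=2,\\
\sqrt{\ln\min\{K,1/\varepsilon\}}\,/\varepsilon & M=3,\\
K^{1/2-1/d}/\varepsilon & M\ge4,\ K\le K_0,\\
K_0\min\{d,\ 1+\ln(K/K_0)\} & M\ge4,\ K>K_0.
\end{cases}\tag{1}
$$

For fixed $K$, this is the square root of the dependence on $\varepsilon$ that FB suffers. For fixed $M$, it is $O(\varepsilon^{-2(M-1)/(M+1)})$ when $M\ge4$, however many profiles there are.

We give two algorithms. *Follow the Credit* (FC) attains (1) for $M\ne3$. *Follow the Shortlist* (FS) attains it in the critical case $M=3$. The matching lower bounds hold for every policy.

## 2 RELATED WORKS

The closest result is Theorem 3 of Bisi et al. (2017), recalled in Section 5. Later work explains when greedy rules such as FB succeed. Slivkins et al. (2025) characterise sublinear greedy regret over finite model classes, with logarithmic bounds in the positive case. Karajgikar et al. (2026) characterise bounded greedy regret in stochastic partial monitoring. We study the optimal constant over all policies.

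Bounded regret in structured bandits appears in Bubeck et al. (2013), Lattimore and Munos (2014) and Jun and Zhang (2020). Foster et al. (2021) and Wagenmaker and Foster (2023) bound the regret of general model classes through complexity coefficients. Mutti et al. (2025) consider finite classes in which each pair of models is separated by *some* policy. Their bound grows with the horizon and is inversely quadratic in their separation parameter. Following Bisi et al., we assume separation at *every* candidate best response. To our knowledge, none of these works determines the minimax rate under this assumption.

Our subroutine builds on Lattimore (2015), who characterised the regret guarantees available when bandit arms are treated unequally. Lemma 1(i) is a form of his upper bound, proved here for a different index that borrows his shift term. Lemma 4 adapts his lower-bound argument. Controlling tempered likelihoods by Hellinger distances is classical (see Zhang, 2006), as are greedy covering and volumetric packing. The rate $\sqrt{KN}$ alone is attained by MOSS (Audibert and Bubeck, 2009).

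## 3 PROBLEM FORMULATION

We use the model of Bisi et al. (2017). There are $M\ge2$ targets with values $v_m\in(0,1]$. A *commitment* $\sigma$ is a distribution over targets. A *profile* $A_k$ maps each commitment to a distribution $p_k(\sigma)$ over targets. The defender knows $\mathcal A=\{A_1,\dots,A_K\}$, with $K\ge2$, but not the true index $k^*$.

In each round she commits to some $\sigma$ and protects a target drawn from it. The attacker independently draws a target from $p_{k^*}(\sigma)$. The defender observes the attacked target and loses its value if it was unprotected. Her expected loss against $A_k$ is
$$\ell_k(\sigma)=\sum_m p_k(\sigma)_m\,v_m(1-\sigma_m).$$

A minimiser $\sigma_k^*$ of each $\ell_k$ is given, and $\mathcal S=\{\sigma_1^*,\dots,\sigma_K^*\}$. Write $\Delta(\sigma)=\ell_{k^*}(\sigma)-\ell_{k^*}(\sigma^*_{k^*})\in[0,1]$ and $\Delta_k=\Delta(\sigma_k^*)$.

**Definition 1.** *A policy $\mathfrak U$ chooses each commitment $\sigma_{D,n}$ from the past observations, possibly at random. Its pseudo-regret is $R_N(\mathfrak U)=\mathbb E\sum_{n=1}^N\Delta(\sigma_{D,n})$.*

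Throughout, $c$ and $C$ denote positive universal constants, which may change between occurrences.

## 4 ANALYSED ATTACKER PROFILES

We first define the class for which we prove (1), and then the subclass used in the lower bounds.

### 4.1 SEPARATED ATTACKERS

Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Set
$$h_{ik}=\min_{\sigma\in\mathcal S}H(p_i(\sigma),p_k(\sigma)),\qquad h_k=h_{kk^*}.$$

**Definition 2.** *The set $\mathcal A$ is $\varepsilon$-separated if $h_{ik}\ge\varepsilon$ for all $i\ne k$. The minimax constant regret is*
$$\mathcal R(K,M,\varepsilon)=\sup_{\mathbf v,\mathcal A}\ \inf_{\mathfrak U}\ \max_{k^*}\ \sup_N R_N(\mathfrak U),$$
*where $\mathcal A$ ranges over $\varepsilon$-separated sets of at most $K$ profiles on $M$ targets.*

The same value results if the defender is only promised that the *true* profile is $\varepsilon$-far from the others. She can then discard every profile lacking this property, which leaves an $\varepsilon$-separated set containing the truth.

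### 4.2 TRIGGERED ATTACKERS

Let all target values be $1$. For $z\in[-\frac12,\frac12]^d$, let $\bar z$ be the mean coordinate, let $\|z\|^2=\frac1d\sum_m z_m^2$, and put
$$q(z)=\Big(\frac{3-\bar z}{4},\ \frac{1+z_1}{4d},\ \dots,\ \frac{1+z_d}{4d}\Big).$$

A *triggered set* $A_0,\dots,A_{k-1}$ is specified by:

- points $z^0=0,z^1,\dots,z^{k-1}$ at mutual $\|\cdot\|$-distance at least $5\varepsilon$;
- for $i\ge1$, numbers $r_i\le\delta_i\le1/4$ with $z^i\in[0,r_i]^d$;
- for $i\ge1$, distinct commitments $\tau_i\ne e_1$ with first coordinate at least $1-\delta_i/8$, where $e_1$ always protects target 1.

The responses are
$$
p_i(\sigma)=\begin{cases}
q(z^i-\delta_i\mathbf 1)&\sigma=\tau_i,\\
q(z^i+\delta_l\mathbf 1)&\sigma=\tau_l,\ l\ne i,\\
q(z^i)&\text{otherwise.}
\end{cases}
$$
Thus $\tau_i$ draws $A_i$ towards the protected target and drives every other profile away from it.

## 5 IDENTIFYING THE ATTACKER

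Theorem 3 of Bisi et al. (2017) bounds the regret of FB by
$$B_{\rm FB}=\sum_{k\ne k^*}\frac{2(\lambda_k^2+\lambda_{k^*}^2)\Delta_k}{(\Delta b_k)^2}.$$
Here $\lambda_k$ is the range of $\ln p_k(\sigma)_m$ over targets and $\sigma\in\mathcal S$. We read $\Delta b_k$ as the smallest drift of the log-belief ratio, $\min_{\sigma\in\mathcal S}\mathrm{KL}(p_{k^*}(\sigma)\|p_k(\sigma))$. The printed definition places the logarithm outside the expectation. Only the comparison (2) depends on our reading.

For responses $p=p_{k^*}(\sigma)$ and $q=p_k(\sigma)$ with full support,
$$\mathrm{KL}(p\|q)\le\sum_m(p_m-q_m)\ln\frac{p_m}{q_m}\le(\lambda_k+\lambda_{k^*})\,\mathrm{TV}(p,q)\le(\lambda_k+\lambda_{k^*})H(p,q).$$
Hence
$$B_{\rm FB}\ge\sum_{k\ne k^*}\Delta_k/h_k^2.\tag{2}$$

On an $\varepsilon$-separated set, a routine union bound shows that FB selects a wrong profile after $n$ observations with probability at most $Ke^{-n\varepsilon^2/2}$. This gives regret $O(\ln K/\varepsilon^2)$. No analysis of FB can improve the power of $\varepsilon$.

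**Theorem 1** (FB pseudo-regret lower bound)**.** *For every $M\ge2$ and $\varepsilon\le10^{-5}$, there is an $\varepsilon$-separated instance with two profiles on which $\sup_NR_N(\mathrm{FB})\ge c/\varepsilon^2$, however ties are broken.*

All theorems are proved in Appendix A.

### 5.1 FOLLOW THE CREDIT

FC (Algorithm 1) works in epochs of doubling length. It first repeats one commitment and forms a tempered belief from these fresh observations (Lines 3–4). It converts the belief into exploration budgets, called *credits* (Lines 5–6). It then runs a bandit algorithm whose arms are the $K$ best responses (Line 7). The commitment repeated in the next epoch is sampled from that run (Line 8), so the regret of the observation phases is controlled by that of the bandit phases.

**Algorithm 1** FC

1. $\hat\sigma_0\leftarrow\sigma_1^*$
2. **for** $j=0,1,2,\dots$, with $n=2^j$, **do**
3. &emsp; Play $\hat\sigma_j$ for $n$ rounds; let $\Lambda_k$ be the likelihood of these $n$ attacks under $A_k$
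4. &emsp; $\pi_k\leftarrow\Lambda_k^{1/4}/\sum_i\Lambda_i^{1/4}$ and $o_k\leftarrow\pi_k/(1-\pi_k)$
5. &emsp; $\kappa_j\leftarrow\max_k\sum_{i\ne k}\exp\{-nH^2(p_i(\hat\sigma_j),p_k(\hat\sigma_j))/4\}$
6. &emsp; $b_k\leftarrow\sqrt{no_k}\,\min\{1,\sqrt{\kappa_jo_k}\}$
7. &emsp; Run CB$(n,\mathbf b)$
8. &emsp; Draw $\hat\sigma_{j+1}$ uniformly from the $n$ plays of Line 7

**Algorithm 2** Credit Bandit, CB$(n,\mathbf b)$

1. $s_k\leftarrow0$ and $G_k\leftarrow0$ for all $k$
2. **for** $n$ rounds **do**
3. &emsp; Among arms with $b_k>0$, select $k$ minimising $\dfrac{G_k+1-b_k}{s_k+1}+\dfrac1{b_k}$
4. &emsp; Play $\sigma_k^*$, add the realised loss to $G_k$, and increase $s_k$ by one

If some $\pi_k=1$, then $k$ is the only arm with nonzero credit, and FC plays it throughout Line 7.

**Theorem 2** (FC pseudo-regret upper bound)**.** *On every instance and for every $N$,*
$$R_N(\mathrm{FC})\le C\min\Big\{\sum_{k:\Delta_k>0}\frac{\Delta_k}{h_k^2},\ \ \sqrt{KN},\ \ \frac{\sqrt{K\ln K}}{\min_{k\ne k^*}h_k}\Big\},\tag{3}$$
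*with $1/0=\infty$. If $\mathcal A$ is $\varepsilon$-separated, $\varepsilon\le1/2$ and $M\ne3$, then also $R_N(\mathrm{FC})\le C\,\Psi(K,M,\varepsilon)$.*

By (2), the first term of the minimum is at most $B_{\rm FB}$.

### 5.2 FOLLOW THE SHORTLIST

With three targets, about $\log_2\min\{K,1/\varepsilon\}$ epochs each contribute $1/\varepsilon$ to our analysis of FC. To do better, FS lowers all credits in these epochs and gives large credits to a short list of arms.

The list is built from a dichotomy. If many plausible profiles share a nearly optimal commitment, one arm serves all of them. If few do, then finding a nearly optimal commitment almost identifies the attacker.

FS uses $\varepsilon$, which can be computed from $\mathcal A$. Define
$$w=\lceil\log_2\min\{K,1/\varepsilon\}\rceil,\quad t=\lceil\log_2w\rceil,\quad a=\frac1{\varepsilon\sqrt w},\quad x_j=\frac{2^{-j}}{\varepsilon^2},\quad g_j=a2^{-j},$$
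and $\mathcal W=\{j\ge0:16w^5\le x_j\le2^w\}$. Call $\sigma$ *$j$-good for $k$* if $\ell_k(\sigma)-\ell_k(\sigma_k^*)\le g_j$.

**Algorithm 3** FS: run FC, inserting these steps after its Line 6 in each epoch $j\in\mathcal W$

1. $V_j\leftarrow\{k:\pi_k\ge1/(wx_j)\}$, $\ Q_j\leftarrow V_j$, $\ P_j\leftarrow\emptyset$
2. **while** some $\sigma_i^*$ is $j$-good for at least $8w^3$ members of $Q_j$ **do**
3. &emsp; Add $i$ to $P_j$ and remove those members from $Q_j$
4. **if** $j-t\in\mathcal W$ **then**
5. &emsp; $L_j\leftarrow\bigcup_{i=j-t}^jP_i\ \cup\ \bigcup_{i\in\mathcal W,\,i\le j}\{k\in Q_i:\hat\sigma_j\text{ is }i\text{-good for }k\}$
6. &emsp; Replace the credits by $b_k\leftarrow a\pi_k+\mathbb 1\{k\in L_j\}/g_j$

**Theorem 3** (FS pseudo-regret upper bound)**.** *If $M=3$ and $\mathcal A$ is $\varepsilon$-separated with $\varepsilon\le1/2$, then for every $N$,*
$$R_N(\mathrm{FS})\le C\sqrt{\ln\min\{K,1/\varepsilon\}}\,/\varepsilon.$$

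### 5.3 COMPUTATIONAL COMPLEXITY

Given the responses $p_i(\sigma_k^*)$, FC uses $O(K)$ operations per round and $O(K^2M)$ per epoch. FS adds $O(K^2)$ per epoch by maintaining the counts needed in Lines 2–3 of Algorithm 3. Both run in time $O(KN+K^2M\ln(2N))$, compared with $O(KN)$ for FB.

## 6 WORST-CASE EVALUATION

Triggered attackers show that no policy improves on the rates of Section 5. This gives our main result.

**Theorem 4** (Minimax pseudo-regret)**.** *For all $K\ge2$, $M\ge2$ and $0<\varepsilon\le10^{-5}$,*
$$c\,\Psi(K,M,\varepsilon)\le\mathcal R(K,M,\varepsilon)\le C\,\Psi(K,M,\varepsilon).$$
*The lower bound holds at a finite horizon, even if the policy knows that horizon and may use commitments outside $\mathcal S$.*

A rough count explains the three regimes. After $n$ rounds, about $(n\varepsilon^2)^{-d/2}$ profiles can remain plausible. A bandit problem over their best responses costs about $n^{1/2-d/4}\varepsilon^{-d/2}$. The late epochs therefore dominate when $d=1$ and the early ones when $d\ge3$. When $d=2$, all scales matter equally, and the optimal regret grows with the square root of their number.

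## 7 CONCLUSIONS AND FUTURE RESEARCH

We determined the minimax constant regret for identifying a follower's behaviour, jointly in the number of profiles, the number of targets and the separation. FB misses this rate polynomially, while two polynomial-time algorithms together attain it.

Our upper bounds cover arbitrary profiles, including stochastic, Stackelberg and subjective-utility quantal response attackers. The lower bounds use general response maps, so smaller constants may be achievable within those three families. It also remains open whether one policy can attain both (3) and the rate of Theorem 3.

## A PROOFS

We write $*$ for the index $k^*$.

### A.1 THE CREDIT BANDIT

**Lemma 1.** *Let $\mu_k$ be the mean loss of arm $k$, and let $T_k$ be its number of plays in CB$(n,\mathbf b)$. Suppose the credits are finite and $b_i>0$. Then:*

*(i) $\sum_k(\mu_k-\mu_i)\,\mathbb ET_k\le\sum_{k\ne i}b_k+3n/b_i$;*

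*(ii) if $k\ne i$ and $\mu_k\ge\mu_i$, then $\mathbb ET_k\le2b_k^2+6nb_k/b_i$.*

*Proof.* Give each arm its own i.i.d. sequence of losses in $[0,1]$. Let $G_k(s)$ be the sum of the first $s$ losses of arm $k$, and let $I_k(s)$ be its index after $s$ plays. Put $Z=(\sup_{s\ge0}I_i(s)-\mu_i)_+$.

We claim that $\mathbb EZ\le3/b_i$. If $b_i\le2$, then $Z\le1+1/b_i\le3/b_i$. Suppose $b_i>2$ and fix $z>0$. The event $Z>z+1/b_i$ implies $G_i(s)-s\mu_i>b_i-1+sz$ for some $s$. By Hoeffding's lemma, $\exp\{8z(G_i(s)-s\mu_i)-8sz^2\}$ is a supermartingale. Ville's inequality bounds the probability of the event by $e^{-8z(b_i-1)}\le e^{-4zb_i}$. Integrating over $z$ proves the claim.

Take $k\ne i$ with $b_k>0$. If $T_k\ge1$, then $I_k(T_k-1)\le\mu_i+Z$, because $k$ was preferred to $i$ at its last play. Since $G_k(T_k)\le G_k(T_k-1)+1$,
$$G_k(T_k)-\mu_iT_k+T_k/b_k\le b_k+ZT_k.$$
This also holds when $T_k=0$. The variable $Z$ depends only on the losses of arm $i$, so Wald's identity for arm $k$ holds conditionally on $Z$. Therefore
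$$(\mu_k-\mu_i+1/b_k-Z)\,\mathbb E[T_k\mid Z]\le b_k.$$

Dropping $1/b_k$, summing over $k$ and using $\sum_kT_k=n$ gives (i). For (ii), the last display gives $\mathbb E[T_k\mid Z]\le2b_k^2$ when $Z\le1/(2b_k)$. The complementary event has probability at most $6b_k/b_i$ by Markov's inequality, and $T_k\le n$ always. ∎

### A.2 ONE EPOCH

Let $\mathcal G_j$ be the history at the start of epoch $j$, including $\hat\sigma_j$. Let $\mathcal F_j$ also include the observations of Line 3 of Algorithm 1. Let $D_j$ be the expected regret of Line 7 given $\mathcal F_j$. Then $0\le D_j\le2^j$, and Line 8 gives
$$\mathbb E[\Delta(\hat\sigma_{j+1})\mid\mathcal F_j]=2^{-j}D_j.\tag{4}$$
The next observation phase thus costs $2\mathbb ED_j$. For both FC and FS,
$$R_N\le\Delta_1+3\sum_{j:\,2^j\le N}\mathbb ED_j.\tag{5}$$

Within epoch $j$, with $n=2^j$, define
$$u_k=(\Lambda_k/\Lambda_*)^{1/4},\qquad U=\sum_{k\ne*}u_k,\qquad \kappa_j^*=\sum_{k\ne*}e^{-nH_k^2/4}\le\kappa_j\le K,$$
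where $H_k=H(p_k(\hat\sigma_j),p_*(\hat\sigma_j))\ge h_k$. Note that $\pi_*=1/(1+U)$, that $o_*=1/U$, and that $o_k\le u_k$ for $k\ne*$.

The observations are conditionally i.i.d., so $\mathbb E[u_k^2\mid\mathcal G_j]=(1-H_k^2/2)^n$. Together with Minkowski's inequality, this yields
$$\mathbb E[u_k^2\mid\mathcal G_j]\le e^{-nH_k^2/2},\qquad\mathbb E[U^2\mid\mathcal G_j]\le(\kappa_j^*)^2.\tag{6}$$

**Lemma 2.** *In any epoch that uses the credits of FC,*
$$\mathbb E[D_j\mid\mathcal G_j]\le7\sqrt{n\kappa_j^*}+2\sqrt{n\kappa_j}\min\{1,\kappa_j^*\}\le9\sqrt{n\kappa_j},\tag{7}$$
$$\mathbb E[D_j\mid\mathcal G_j]\le8n\sum_{k\ne*}\Delta_ke^{-nh_k^2/8}.\tag{8}$$

*Proof.* If $U=0$, then $D_j=0$. Otherwise all credits are finite and $b_*>0$, so Lemma 1 applies with $i=*$.

At most one $k\ne*$ has $\pi_k>1/2$, and its credit is at most $\sqrt{nU}$. Every other $k\ne*$ has $b_k\le2\sqrt{n\kappa_j}\,\pi_k$. Moreover, $\sum_{k\ne*}\pi_k\le\min\{1,U\}$ and $n/b_*\le\sqrt{nU}+U\sqrt{n/\kappa_j}$. Lemma 1(i) gives
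$$D_j\le4\sqrt{nU}+3U\sqrt{n/\kappa_j}+2\sqrt{n\kappa_j}\min\{1,U\}.$$
Now (7) follows from (6) and Jensen's inequality.

For (8), take $k\ne*$ with $0<u_k\le1$. Then $o_k/o_*=u_k(1-\pi_*)/(1-\pi_k)\le u_k$. Since $b_k/\sqrt{o_k}$ is nondecreasing in $o_k$, we get $b_k/b_*\le\sqrt{u_k}$. Also $b_k^2\le nu_k$. Lemma 1(ii) gives $\mathbb E[T_k\mid\mathcal F_j]\le8n\sqrt{u_k}$. This inequality is trivial when $u_k=0$ or $u_k>1$. Finally, (6) gives $\mathbb E[\sqrt{u_k}\mid\mathcal G_j]\le e^{-nh_k^2/8}$. ∎

**Lemma 3.** *If $\mathcal A$ is $\varepsilon$-separated, then*
$$\kappa_j\le\int_1^K\exp\{-n\varepsilon^2y^{2/d}/100\}\,dy.$$

*Proof.* The vectors $\sqrt{p_i(\hat\sigma_j)}$ are unit vectors with nonnegative inner products. Fix one of them, $\xi$. Consider the stereographic map
$$f(y)=\frac{y-\langle\xi,y\rangle\xi}{1+\langle\xi,y\rangle}$$
into the $d$-dimensional space $\xi^\perp$. For unit vectors $y,y'$,
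$$\|f(y)-f(y')\|_2^2=\frac{\|y-y'\|_2^2}{(1+\langle\xi,y\rangle)(1+\langle\xi,y'\rangle)}.$$
On our vectors, $f$ therefore multiplies distances by a factor in $[1/2,1]$.

Order the vectors by their distance $\rho_i$ from $\xi$, so that $\rho_1=0$ and $\rho_i\ge\varepsilon$ for $i\ge2$. The open balls of radius $\varepsilon/4$ around the first $i$ images are disjoint and lie in a ball of radius $\rho_i+\varepsilon/4$. Hence $i\le(5\rho_i/\varepsilon)^d$ for $i\ge2$. It follows that
$$\sum_{i=2}^Ke^{-n\rho_i^2/4}\le\sum_{i=2}^Ke^{-n\varepsilon^2i^{2/d}/100},$$
which is at most the stated integral. ∎

### A.3 PROOF OF THEOREM 2

**The bounds in (3).** We have $\sum_j2^je^{-2^jh_k^2/8}\le2\int_0^\infty e^{-yh_k^2/8}dy=16/h_k^2$. With (5), (8) and $h_k^2\le2$, this proves the first bound. The second follows from (7) and $\kappa_j\le K$.

For the third, let $h=\min_{k\ne*}h_k$. The epochs with $n<8\ln K/h^2$ contribute at most $C\sqrt{K\ln K}/h$. In later epochs, $\kappa_j^*\le Ke^{-nh^2/4}\le e^{-nh^2/8}$. Then (7) gives $\mathbb ED_j\le9\sqrt{nK}\,e^{-nh^2/16}$, and these terms sum to at most $C\sqrt K/h$.

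**Two targets.** Put $\theta=n\varepsilon^2/100$, which doubles at each epoch. Lemma 3 gives $\kappa_j\le e^{-\theta}\theta^{-1/2}$. Thus $\mathbb ED_j\le90\,\theta^{1/4}e^{-\theta/2}/\varepsilon$, and the sum is at most $C/\varepsilon$.

**Four or more targets.** Put $\bar K=\min\{K,K_0\}$ and $\theta=n\varepsilon^2\bar K^{2/d}/100$. By Lemma 3,
$$\kappa_j\le\bar K\int_0^{K/\bar K}e^{-\theta y^{2/d}}dy.$$
On $[0,1]$ we have $y^{2/d}\ge y^{2/3}$, so this part of the integral is at most $\min\{1,2\theta^{-3/2}\}$. If $K\le K_0$, we obtain
$$\mathbb ED_j\le CK^{1/2-1/d}\varepsilon^{-1}\min\{\theta^{1/2},\theta^{-1/4}\},$$
which sums to at most $C\Psi$.

Suppose $K>K_0$, and let $\gamma=\min\{d,1+\ln(K/K_0)\}$. Since $\varepsilon^2K_0^{2/d}=1/K_0$, we have $\theta=n/(100K_0)$. The epochs with $\theta<2\gamma$ contribute at most $CK_0\gamma$, because $D_j\le n$.

For $\theta\ge2\gamma$, the integral over $[1,K/K_0]$ is at most $e^{-\theta/2}$:

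- If $\gamma=d$, the inequality $y^{2/d}\ge1+(2/d)\ln y$ bounds it by $e^{-\theta}\int_1^\infty y^{-4}dy$.
- Otherwise it is at most $(K/K_0)e^{-\theta}\le e^{\gamma-\theta}$.

Hence $\mathbb ED_j\le CK_0\theta^{-1/4}$ in these epochs, and their sum is at most $CK_0$. Inequality (5) completes the proof. ∎

### A.4 PROOF OF THEOREM 3

By (5), it suffices to show that $\sum_j\mathbb ED_j\le Cwa=C\sqrt w/\varepsilon$. For $d=2$, Lemma 3 gives
$$\kappa_j\le100x_j\,e^{-1/(100x_j)}.\tag{9}$$
Call epoch $j$ *modified* if both $j$ and $j-t$ lie in $\mathcal W$.

**Unmodified epochs.** If $x_j>2^w$, then $n<1/(\varepsilon^2K)$ or $n<1/\varepsilon$. Since $\mathbb ED_j\le\min\{9\sqrt{nK},n\}$, these epochs contribute at most $C/\varepsilon$.

By (7) and (9), every unmodified epoch satisfies
$$\mathbb E[D_j\mid\mathcal G_j]\le90\,e^{-1/(200x_j)}/\varepsilon.$$
Those with $x_j<1$ therefore contribute at most $C/\varepsilon$. Each remaining one either has $1\le x_j<16w^5$ or is among the first $t$ epochs of $\mathcal W$. There are at most $C\ln(2w)$ of these, so they contribute at most $C\sqrt w/\varepsilon$.

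**Two bounds for modified epochs.** We may assume $\mathcal W\ne\emptyset$. Then $\mathcal W$ is an interval of at most $w$ integers, $t\ge2$, and $w\le2^t<2w$.

Since $|V_i|\le wx_i$, we have $|P_i|\le x_i/(8w^2)$. By the stopping rule of the loop, $\hat\sigma_j$ is $i$-good for fewer than $8w^3$ members of $Q_i$. Using $x_j\ge16w^5$,
$$|L_j|\le\frac{2^{t+1}x_j}{8w^2}+8w^4\le\frac{x_j}{w}=ag_j.$$
The credits thus sum to at most $2a$.

Let $Y_j=(1+U)/x_j$, with $U$ taken from epoch $j$. By (6) and (9), $\mathbb E[Y_j^2\mid\mathcal G_j]\le C$ for all $j\in\mathcal W$. Applying Lemma 1(i) to a member of $L_j$, and then to $*$, gives
$$D_j\le5a+2^j\min_{i\in L_j}\Delta_i,\tag{10}$$
$$D_j\le2a+\frac{3\cdot2^j}{a\pi_*}=2a+3waY_j.$$
Combining the last bound with the one for unmodified epochs, we obtain
$$\mathbb E[D_j\mid\mathcal G_j]\le Cwa\quad\text{for every }j.\tag{11}$$

**Summing the modified epochs.** Let $J$ be the first $j\in\mathcal W$ such that no $i\in P_j$ has $\Delta_i\le g_j$. Set $J=\infty$ if there is none. Then $\{J=j\}\in\mathcal F_j$. We split the modified epochs $j$ into four cases.

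*Case 1: $j<J$.* By (10), $D_j\le6a$. The total is at most $6wa$.

*Case 2: $J\le j<J+t$.* Here $j-t\le J-1<j$, so $J-1\in\mathcal W$ and $P_{J-1}\subseteq L_j$. By the minimality of $J$ and (10), $D_j\le5a+2^{j-J+1}a$. The total is at most $5ta+2^{t+1}a\le9wa$.

*Case 3: $j\ge J+t$ and $*\notin V_J$.* For $i\in\mathcal W$, the event $\{J=i,\ *\notin V_i\}$ belongs to $\mathcal F_i$ and implies $Y_i>w$. Its probability is thus at most $C/w^2$. There are at most $w$ choices of $i$, and at most $w$ later modified epochs for each. By (11), the expected total is at most $Cwa$.

*Case 4: $j\ge J+t$ and $*\in V_J$.* Work on the event $\{J=i,\ *\in V_i\}\in\mathcal F_i$. No arm of $P_i$ is $i$-good for $*$, so $*\in Q_i$. If $\Delta(\hat\sigma_j)\le g_i$, then $*\in L_j$, and (10) gives $D_j\le5a$.

Since $j-1>i$, Markov's inequality, (4) and (11) give
$$\mathbb P(\Delta(\hat\sigma_j)>g_i\mid\mathcal F_i)\le\frac{\mathbb E[D_{j-1}\mid\mathcal F_i]}{2^{j-1}g_i}\le Cw2^{i-j}.$$
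The event $\{\Delta(\hat\sigma_j)>g_i\}$ belongs to $\mathcal G_j$, so a second use of (11) yields
$$\mathbb E[D_j\mid\mathcal F_i]\le5a+Cw^2a\,2^{i-j}.$$
The sum over modified epochs $j\ge i+t$ is at most $5wa+Cw^2a2^{-t}\le Cwa$. The events $\{J=i\}$ are disjoint, so the same bound holds in expectation. ∎

### A.5 PROOF OF THEOREM 4

The upper bound follows from Theorems 2 and 3, since $\Psi$ is nondecreasing in $K$. We prove the lower bound.

**Properties of triggered sets.** For $z,z'\in[-\frac12,\frac12]^d$,
$$H(q(z),q(z'))\ge\|z-z'\|/5,\qquad\chi^2(q(z)\,\|\,q(z'))\le\|z-z'\|^2.\tag{12}$$
The first inequality follows from $(\sqrt{1+z_m}-\sqrt{1+z'_m})^2\ge(z_m-z'_m)^2/6$. For the second, the first coordinate of $q(z')$ is at least $5/8$ and the others are at least $1/(8d)$. So the divergence is at most $(\bar z-\bar z')^2/10+\|z-z'\|^2/2$.

Every triggered set is $\varepsilon$-separated. Indeed, two profiles receive the same shift unless the commitment is the trigger of one of them. At $\tau_i$, the parameter of $A_i$ has nonpositive coordinates. The parameters of all other profiles have coordinates at least $\delta_i\ge\|z^i\|\ge5\varepsilon$. In both cases (12) gives distance at least $\varepsilon$.

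The largest coordinate of $q(z)$ is the first. Hence the loss of $\sigma$ against $q(z)$ lies between $(1+\bar z)/4$ and $(1+\bar z)/4+1-\sigma_1$. This has two consequences:

- Against $A_i$ with $i\ge1$, the best response is $\tau_i$, and every other commitment has gap at least $\delta_i/8$.
- Against $A_0$, the best response is $e_1$, and $\tau_i$ has gap at least $\delta_i/4$.

Write $\mathbb P_i$ and $\mathbb E_i$ for the law of the interaction under $A_i$ and its expectation.

**Lemma 4.** *On a triggered set, let $n_i=\lfloor1/(16r_i^2)\rfloor$ and $N=\max_in_i$. For every policy, some profile gives*
$$R_N\ge2^{-10}\min\Big\{\min_{i\ge1}\frac{\delta_i}{r_i^2},\ \sum_{i\ge1}\frac1{\delta_i}\Big\}.$$

*Proof.* Let $T_i$ count the plays of $\tau_i$ in the first $n_i$ rounds. If $\mathbb E_0T_i>1/(64\delta_i^2)$ for all $i\ge1$, the regret against $A_0$ is at least $\sum_i1/(256\delta_i)$.

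Otherwise, take $i$ with $\mathbb E_0T_i\le1/(64\delta_i^2)$. Since $n_i\ge1/(32r_i^2)$ and $\delta_i\ge r_i$, we have $\mathbb E_0T_i\le n_i/2$. Over the first $n_i$ rounds, the chain rule, $\mathrm{KL}\le\chi^2$ and (12) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le n_ir_i^2+4\delta_i^2\,\mathbb E_0T_i\le1/8.$$
By Pinsker's inequality, $\mathbb E_iT_i\le3n_i/4$. The regret against $A_i$ is then at least $n_i\delta_i/32\ge2^{-10}\delta_i/r_i^2$. ∎

We also need a packing. A $\|\cdot\|$-ball of radius $5\varepsilon$ has volume at most $(5\varepsilon\sqrt{2\pi e})^d\le(25\varepsilon)^d$. A maximal $5\varepsilon$-separated subset of $[0,r]^d$ containing $0$ therefore has at least $k$ points when
$$r=25\varepsilon k^{1/d}.\tag{13}$$

**The bound $c/\varepsilon$ for every $M$.** Take two profiles, with $z^1=5\varepsilon\mathbf 1$ and $r_1=\delta_1=5\varepsilon$. Lemma 4 gives $c/\varepsilon$. This settles $M=2$.

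**Three targets.** Let $s=\lfloor\log_{160}\min\{K,1/\varepsilon\}\rfloor$. If $s=0$, the previous bound suffices. Otherwise, for $j=1,\dots,s$, choose $4^j$ nonzero points of the grid $5\varepsilon\{0,\dots,2^{j+1}-1\}^2$ that have not been chosen before. This is possible because the grid has $4^{j+1}$ points. Give each of them
$$r_i=10\varepsilon2^j,\qquad\delta_i=10\varepsilon\sqrt s\,4^j.$$
There are at most $160^s\le K$ profiles. Also $r_i\le\delta_i\le1/4$, because $40\sqrt s\,4^s\le160^s\le1/\varepsilon$. Both terms of the minimum in Lemma 4 equal $\sqrt s/(10\varepsilon)$, as required.

**Four or more targets, $K\le K_0$.** Here $K_0\ge1/\varepsilon\ge10^5$. Use (13) with $k=K$. Then $r\le25/\sqrt{K_0}\le1/4$ and $r\sqrt K\le25$. Set $r_i=r$ and $\delta_i=\min\{1/4,r\sqrt K\}$, so that $r\sqrt K/100\le\delta_i\le r\sqrt K$. Lemma 4 gives regret at least $c\sqrt K/r$, which is of order $K^{1/2-1/d}/\varepsilon$.

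**Four or more targets, $K>K_0$.** Let
$$\gamma=\min\{d,1+\ln(K/K_0)\},\qquad k=\lfloor K_0e^{\gamma-1}\rfloor\le K,\qquad N=\lfloor10^{-4}K_0\gamma\rfloor.$$
In (13), $r\le70/\sqrt{K_0}\le1/4$, and so $Nr^2\le\gamma/2$. Set $r_i=r$ and $\delta_i=1/4$.

Let $E_i$ be the event that $\tau_i$ is played within $N$ rounds. At most $N$ of these events can occur together, so some $i\ge1$ has $\mathbb P_0(E_i)\le N/(k-1)$.

Let $\widetilde{\mathbb P}_i$ be the law of the first $N$ rounds when the response of $A_i$ to $\tau_i$ is changed to $q(z^i+\delta_i\mathbf 1)$. This change has no effect until $\tau_i$ is first chosen, so $\mathbb P_i(E_i)=\widetilde{\mathbb P}_i(E_i)$. Applying (12) round by round gives
$$\mathbb E_0\big[(d\widetilde{\mathbb P}_i/d\mathbb P_0)^2\big]\le(1+r^2)^N\le e^{\gamma/2}.$$
By the Cauchy–Schwarz inequality and $k-1\ge K_0e^{\gamma-1}/2$,
$$\mathbb P_i(E_i)^2\le\frac{Ne^{\gamma/2}}{k-1}\le2\cdot10^{-4}\,\gamma e^{1-\gamma/2}\le\frac14.$$
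With probability at least $1/2$, all $N$ rounds against $A_i$ thus have gap at least $1/32$. Hence $R_N\ge N/64\ge cK_0\gamma$. ∎

### A.6 PROOF OF THEOREM 1

Take the triggered set with two profiles, $z^1=5\varepsilon\mathbf 1$, $r_1=5\varepsilon$ and $\delta_1=1/4$. Let $A_1$ be the true profile. Let $X$ be the likelihood ratio of $A_0$ to $A_1$. FB plays $e_1$ when $X>1$ and $\tau_1$ when $X<1$.

Consider an attack on a target other than the first. At $e_1$, it has probability at least $1/4$ and multiplies $X$ by $1/(1+5\varepsilon)$. At $\tau_1$, it has probability at least $3/16$ and multiplies $X$ by $(5/4)/(3/4+5\varepsilon)$. Whichever way the initial tie is broken, $X$ therefore reaches $3/2$ within two rounds with probability at least $3/64$.

From that moment, couple the plays of $e_1$ with a fresh i.i.d. sequence of attacks from $p_1(e_1)$. The likelihood ratio of this sequence is a mean-one martingale. By (12), its variance after $n=\lfloor1/(500\varepsilon^2)\rfloor$ steps is at most $(1+25\varepsilon^2)^n-1<1/18$.

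By Kolmogorov's maximal inequality, this martingale stays above $2/3$ for $n$ steps with probability at least $1/2$. On that event $X$ stays above $1$, so FB plays $e_1$ for $n$ rounds. Each of them has gap at least $1/32$, which gives regret at least $c/\varepsilon^2$. ∎
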